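# When Channel Information Helps CSMA: Critical Backoff Rate, Perfect Graphs and Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel-aware CSMA (A-CSMA) attains the capacity region of a network with time-varying channels if its backoff rates may be arbitrarily large. With capped rates, it is known to do at least as well as channel-unaware CSMA (U-CSMA). We ask when it does strictly better. In the collision-free model with memoryless backoff clocks and finite Markov channels, we show that below a positive critical backoff rate, channel information does not enlarge the rate region at all. First, for i.i.d. channels and local algorithms, in which a silent link does not reveal its channel, the critical rate is at least $1/(\chi_f\tau)$. Here $\chi_f$ is the fractional chromatic number of the interference graph and $\tau$ measures the length of a fade. On no graph can $\chi_f$ be replaced by a number below $\chi_f-1$ for all channels. Second, for perfect graphs and independent monotone channels, we give an exact criterion for a local algorithm to gain. On every imperfect graph the criterion fails for some caps and channels. Third, we consider sparse random graphs of large average degree $d$, with i.i.d. channels and backoff cap $d^{-\theta}$, $0<\theta<1$. We determine the optimal total throughput asymptotically. Channel information raises it when $\theta<1-2\mu$ and leaves it exactly unchanged when $\theta>1-2\mu$, where $\mu$ is the mean-to-peak ratio of the channel.

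## I. Introduction

### A. Motivation

In carrier sense multiple access (CSMA), a link waits for a random backoff time and then transmits if its neighbors are silent. For static channels, tuning this rule achieves the capacity region [3]. The speed of the backoff is irrelevant there, since a link can compensate for a long wait by holding the medium longer.

Yun, Shin and Yi [1] studied time-varying channels, where a long transmission sees only the average channel. They let the backoff and holding rates depend on the current channel state. They proved that an exponential rule, EXP-A-CSMA, is throughput optimal when backoff is fast enough. They also proved that, under any cap on the backoff rate, this rule supports the rate region of U-CSMA.

The second result is an inclusion, and it leaves open when the inclusion is strict. One might expect a small gain under every cap, because a link can still release the medium the instant its channel fades. We show that the gain is exactly zero up to a critical cap, and we locate that cap.

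### B. Our Contribution

We say that an algorithm *gains* if it stabilizes an arrival rate outside the closed rate region of U-CSMA. Our impossibility results cover all *local* algorithms. These may use arbitrary memory, shared randomness and all queue lengths, but not the channel of another link while that link is silent.

***C1 – No gain under slow backoff.*** For i.i.d. channels with fade length $\tau$, no local algorithm gains if backoff rates are at most $1/(\chi_f\tau)$. On every graph with an edge, and for every cap above $1/((\chi_f-1)\tau)$, A-CSMA gains for some two-state channel with that fade length. The bound extends to unequal links. With $\tau$ replaced by a larger constant, it also covers correlated channels and centralized algorithms (see Theorems 3.1 and 3.2).

***C2 – The exact threshold on perfect graphs.*** For independent monotone channels, such as birth–death chains, we attach an explicit number $\Theta(K)$ to each clique $K$. On a perfect graph, a local algorithm can gain if and only if some $\Theta(K)$ exceeds 1, and then EXP-A-CSMA already gains. This criterion is valid for all caps and all such channels only if the graph is perfect (see Theorems 4.1 and 4.2).

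***C3 – A transition on random graphs.*** Take $G(n,d/n)$, a fixed i.i.d. channel of peak 1 and mean $\mu$, and cap $d^{-\theta}$ with $0<\theta<1$. As $n\to\infty$ and then $d\to\infty$, the best total throughput is $(\max\{2\mu,1-\theta\}+o(1))\,n\ln d/d$. A-CSMA attains it, and centralized algorithms cannot exceed it (see Theorem 5.1).

The Markov process of A-CSMA is not reversible [1], and we never compute its stationary law. We account for the gain during the times when a link is *silent*. A silent link can use what it knows only when its backoff clock rings, and each ring is worth at most $\tau$ units of airtime. Rings are useful only while the medium around the link is idle, which costs airtime. Comparing the two amounts gives C1. On a clique the comparison can be made exact, which gives C2.

### C. Related Work

The closest works are [1] and its precursor [2]. For on–off channels, [2] shows that the rule which always leaves a bad channel has vanishing throughput when channels are fast. It also uses the clique description of perfect graphs to bound the efficiency of U-CSMA. Our Theorem 3.2 uses essentially that rule, and a single-link upper bound of the same form appears in [2]. These results concern particular rules and do not decide whether the best capped rule improves on U-CSMA. Complete interference graphs with unrestricted backoff are treated in [4], [5].

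It is known in other models that switching costs erode opportunistic gain. Çelik, Le and Modiano [6] study a centralized server with switchover delay and describe its stability region through a Markov decision process. The diversity gain disappears there for memoryless channels. Zheng, Ge and Zhang [7] weigh probing time against channel quality by optimal stopping, in a single contention domain. We know of no earlier determination of the critical backoff rate or of its dependence on the interference graph.

We use the characterizations of perfect graphs by Chvátal [8] and Lovász [9], and Frieze's estimate [10] of the independence number of a random graph. The lower bound in C3 adapts the occupancy argument of Davies, Jenssen, Perkins and Roberts [11] to a non-reversible process.

## II. Model and Preliminaries

### A. Network Model

We follow [1]. The links are the $n$ vertices of an interference graph $G$. The schedule $\sigma(t)$ is an independent set of $G$, identified with its indicator vector. A link is *free* if it and all its neighbors are silent, and $F(\sigma)$ is the set of free links. We write $\alpha$, $\omega$ and $\chi_f$ for the independence, clique and fractional chromatic numbers.

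The channel process $c(t)=[c_i(t)]$ is a finite irreducible continuous-time Markov chain with values in $(0,1]^n$. Unless stated otherwise, its coordinates are independent Markov chains. They are *i.i.d.* if they also have the same transition rates. Let $\mu_i$ be the stationary mean of $c_i$, and let $\mathbb E_h$ denote expectation from initial state $h$. Define

$$L_i(t)=\max_h\max_{0\le s\le t}\int_0^s\Big(1-\frac{\mathbb E_h c_i(r)}{\mu_i}\Big)dr,\qquad \tau_i=\lim_{t\to\infty}L_i(t)<\infty .$$

We call $\tau_i$ the *fade length*. It is the most airtime by which the channel can be expected to fall behind its mean.

A channel is *monotone* if its lowest state $h_1$ satisfies $\mathbb E_{h_1}c_i(t)\le\mathbb E_hc_i(t)$ for all $h$ and $t$. Birth–death chains on the ordered levels are monotone, by the order-preserving coupling. For a monotone channel,

$$L_i'(t)=1-\mathbb E_{h_1}c_i(t)/\mu_i .$$

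The right side is nonnegative, by averaging over $h$, and nonincreasing, by the Markov property. For a channel on two states $h<1$ whose transition rates sum to $\gamma$,

$$L(t)=\tau(1-e^{-\gamma t}),\qquad \tau=(1-h/\mu)/\gamma. \tag{1}$$

### B. Rate Region and Gain

Work arrives at link $i$ at rate $\lambda_i$, independently of the channels. The potential service is $\widehat D_i(t)=\int_0^t\sigma_ic_i\,ds$. An algorithm is *rate-stable* if every departure rate equals the corresponding arrival rate almost surely. By bounded convergence, this implies

$$\lambda_i\le\liminf_{t\to\infty}\mathbb E\widehat D_i(t)/t. \tag{2}$$

Let $P(G)$ be the convex hull of the independent sets. For $x\ge0$, put $\|x\|=\min\{\rho\ge0:x\in\rho P(G)\}$. This function is convex, continuous and nondecreasing in each coordinate, and $\|\mathbf 1\|=\chi_f$. If $G$ is perfect, $\|x\|$ is the maximum of $\sum_{i\in K}x_i$ over cliques $K$ [8].

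Under any backoff caps, the closure of the rate region of U-CSMA is (see [1, Sec. V] and [3])

$$\Lambda_U=\{\lambda\ge0:\ \|[\lambda_i/\mu_i]\|\le1\}.$$

**Definition 2.1.** An algorithm *gains* if it is rate-stable for some $\lambda\notin\Lambda_U$.

### C. Algorithms with Limited Backoff Rate

Each link $i$ has an independent Poisson clock of rate $\phi_i>0$, its *cap*. A random seed, independent of the clocks and channels, contains the arrivals and all random choices.

**Definition 2.2.** An algorithm is *$\phi$-limited* if:

- its decisions use only the seed and the clocks and channels up to the present; and
- a link starts transmitting only at a ring of its own clock, and only if it was free just before the ring.

A link may stop transmitting at any time. The algorithm is *local* if the decisions of link $i$ depend on the channels of other links only through the past of the service processes $[\sigma_jc_j]$.

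Schedules are right-continuous. Decision rules are defined for every history and determine the trajectory switch by switch.

In A-CSMA, a free link starts at rate $f_i(c_i)$ and an active link stops at rate $g_i(c_i)$. U-CSMA has constant $f_i,g_i$, and EXP-A-CSMA has $f_i(h)/g_i(h)=e^{r_ih}$ with $r_i\in\mathbb R$. If $f_i\le\phi_i$, then A-CSMA is local and $\phi$-limited, since a link can accept each ring with probability $f_i(c_i)/\phi_i$. This remains true when $f_i,g_i$ are updated from past service or from any queue lengths.

An A-CSMA algorithm with stationary service rates $s_i=\mathbb E[\sigma_ic_i]$ is rate-stable for all $\lambda<s$ [1, Sec. II]. So it gains if $\|[s_i/\mu_i]\|>1$. Some of our constructions set rates to zero while keeping a single closed class of states. The stationary law is continuous there, so strict inequalities survive when the zeros are replaced by small positive rates.

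We will use one identity repeatedly. Let

$$u_i(c)=\int_0^\infty\big(\mathbb E_c\,c_i(t)/\mu_i-1\big)dt,\qquad \tau_i^*=\max u_i-\min u_i .$$

The function $u_i$ has stationary mean zero, and $u_i(c(t))-\int_0^t(1-c_i/\mu_i)\,ds$ is a martingale. The product rule for the bounded process $\sigma_iu_i$ gives

$$\frac{\mathbb E\widehat D_i(t)}{\mu_i}=\mathbb E\int_0^t\sigma_i\,ds+\mathbb E\sum_{0<s\le t}u_i(c(s))\big(\sigma_i(s)-\sigma_i(s-)\big)+O(1). \tag{3}$$

This holds for every $\phi$-limited algorithm, even with correlated channels. For independent channels, $u_i$ depends only on $c_i$, and $\tau_i\le\tau_i^*$.

## III. Rate Region under Slow Backoff

This section treats arbitrary graphs. The first theorem says that nothing is gained while the vector $[\phi_i\tau_i]$ lies in $P(G)$.

**Theorem 3.1 (No gain).** *For independent channels, if a local $\phi$-limited algorithm is rate-stable for $\lambda$, then*

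$$\|[\lambda_i/\mu_i]\|\le\max\{1,\|[\phi_i\tau_i]\|\}.$$

*With $\tau_i^*$ in place of $\tau_i$, the bound holds for all $\phi$-limited algorithms, and also for correlated channels.*

**Theorem 3.2 (Tightness).** *For any graph and any positive $[\phi_i]$, $[\tau_i]$ and $\varepsilon$, there are independent two-state channels with fade lengths $\tau_i$ and a $\phi$-limited A-CSMA algorithm such that*

$$\frac{s_i}{\mu_i}>\frac{\phi_i\tau_i}{1+\phi_i\tau_i}-\varepsilon\qquad\text{for all }i.$$

*If the $\tau_i$ are equal, the channels are i.i.d.*

For i.i.d. nonconstant channels and a common cap, define the *critical backoff rate* $\phi_c$ as the infimum of the caps at which some local algorithm gains. Since $\|\mathbf 1\|=\chi_f$, the two theorems give the following.

**Corollary 3.1.** *For every graph with an edge,*

$$\frac1{\chi_f}\le\inf\tau\phi_c\le\frac1{\chi_f-1},$$

*where the infimum is over i.i.d. nonconstant channels.*

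The theorems also sharpen the guarantee in [1] that a fraction $1/\chi(G)$ of the capacity region is achievable under any cap, where $\chi$ is the chromatic number. The best fraction valid for all channels and all caps is exactly $1/\chi_f$. It is achievable because every admissible rate satisfies $\lambda\le[\mu_i]\in\chi_f\Lambda_U$. Conversely, Theorem 3.2 with large caps gives channels for which $(1-\varepsilon)[\mu_i]$ is admissible. For those channels and small caps, Theorem 3.1 confines every algorithm to $\Lambda_U$.

### A. Proof of Theorem 3.1

The key lemma bounds the value of a ring. Fix a link $i$ and a set $\mathcal B$ of schedules in which $i$ is silent. Assume that $\mathcal B$ contains all schedules in which $i$ is free. Call a ring of clock $i$ at time $t$ *marked* if $\sigma(t-)\in\mathcal B$. Let $T_1<T_2<\cdots$ be the marked rings, let $T_0=0$, and put

$$S_k=\inf\{t\ge T_{k-1}:\sigma_i(t)=0\}.$$

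Times that do not exist are infinite.

**Lemma 3.1.** *For independent channels and a local $\phi$-limited algorithm,*

$$\frac{\mathbb E\widehat D_i(t)}{\mu_i}\le\mathbb E\int_0^t\sigma_i\,ds+\mathbb E\sum_{k\ge1:\,T_k\le t}L_i(T_k-S_k)+O(1).$$

We now prove the theorem. Put $v_i=\phi_i\tau_i$, and let $\mathcal B$ consist of the schedules in which $i$ is free. Marked rings have intensity $\phi_i\mathbf 1\{i\in F(\sigma)\}$, and $L_i\le\tau_i$. Hence

$$\frac{\mathbb E\widehat D_i(t)}{\mu_i}\le\mathbb E\int_0^t\big(\sigma_i+v_i\mathbf 1\{i\in F(\sigma)\}\big)ds+O(1). \tag{4}$$

Let $\rho=\max\{1,\|v\|\}$. There is a random independent set $J$ with $\Pr[i\in J]=v_i/\rho$ for all $i$. For each fixed schedule $\sigma$, the set $\sigma\cup(J\cap F(\sigma))$ is independent, and

$$\sigma_i+v_i\mathbf 1\{i\in F(\sigma)\}\le\rho\,\Pr\big[i\in\sigma\cup(J\cap F(\sigma))\big].$$

So the vector of integrands in (4) always lies in $\rho P(G)$. Convexity and (2) give the first claim.

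For the second claim, subtract $\min u_i$ from $u_i$ in (3). This changes the sum by $O(1)$. Each stop then contributes at most 0, and each start at most $\tau_i^*$. Thus (4) holds with $v_i=\phi_i\tau_i^*$, and the same argument applies. ∎

### B. Proof of Lemma 3.1

Link $i$ can start only at a marked ring, so it is silent exactly on the intervals $[S_k,T_k)$. Since $\mathbb E\int_0^t(c_i/\mu_i-1)\,ds=O(1)$,

$$\frac{\mathbb E\widehat D_i(t)}{\mu_i}-\mathbb E\int_0^t\sigma_i\,ds=\sum_{k\ge1}\mathbb E\int_{S_k\wedge t}^{T_k\wedge t}\Big(1-\frac{c_i}{\mu_i}\Big)ds+O(1). \tag{5}$$

Condition on the seed and the history up to the stopping time $S_k$, on the event $S_k<t$. Consider a second system in which link $i$ stays silent forever after $S_k$, while the other links follow their rules. By locality, its schedule is determined by the conditioned history, the future clocks, and the future channels of links other than $i$.

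The two systems agree before $T_k$. Thus $T_k$ is the first marked ring after $S_k$ in the second system. By the strong Markov property and independence of the channels, $T_k$ is conditionally independent of the chain $c_i(S_k+\cdot)$.

After conditioning on $T_k$ as well, the $k$-th integral in (5) therefore has mean

$$\int_0^{(T_k\wedge t)-S_k}\Big(1-\frac{\mathbb E_{c_i(S_k)}c_i(r)}{\mu_i}\Big)dr\le L_i\big((T_k\wedge t)-S_k\big).$$

At most one $k$ has $S_k<t<T_k$, and it contributes at most $\tau_i$. Summing over $k$ proves the lemma. ∎

### C. Proof of Theorem 3.2

We use channels that are rarely good, so that two neighbors seldom want the medium together. For small $p$, let $c_i$ take the values $p^2$ and 1. It moves up at rate $\gamma_ip$ and down at rate $\gamma_i(1-p)$. Then $\Pr[c_i=1]=p$ and $\mu_i=p+O(p^2)$. Choose $\gamma_i=(1-p^2/\mu_i)/\tau_i$. By (1) the fade length is $\tau_i$, and $\gamma_i\to1/\tau_i$ as $p\to0$. Set

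$$f_i(1)=\phi_i,\qquad g_i(1)=0,\qquad f_i(p^2)=0,\qquad g_i(p^2)=1/p .$$

In stationarity, the probability flow into $\{\sigma_j=1,c_j=p^2\}$ is at most $\gamma_jp$. This event is left at rate at least $1/p$, so its probability is $O(p^2)$. For $j\ne i$, it follows that

$$\Pr[c_i=1,\sigma_j=1]\le\Pr[c_i=c_j=1]+O(p^2)=O(p^2).$$

Let $y_i=\Pr[\sigma_i=1,c_i=1]$. Balancing the flow through this event gives

$$\gamma_iy_i\ge\phi_i\Pr[c_i=1,\ i\text{ free}]\ge\phi_i\big(p-y_i-O(p^2)\big).$$

Hence $s_i/\mu_i\ge y_i/\mu_i\ge\phi_i/(\phi_i+\gamma_i)-O(p)$. Taking $p$ small completes the proof. ∎

## IV. Critical Backoff Rate on Perfect Graphs

We now find the exact threshold for given channels. For a clique $K$, let $\Phi=\sum_{i\in K}\phi_i$ and let $X$ be exponential with rate $\Phi$. Define

$$\Theta(K)=\sum_{i\in K}\phi_i\Big[\Big(1-\frac{\phi_i}{\Phi}\Big)\tau_i+\frac{\phi_i}{\Phi}\,\mathbb E L_i(X)\Big]. \tag{6}$$

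The second term in the bracket accounts for a link that wins the medium back right after releasing it, before its channel has recovered.

**Theorem 4.1 (Exact threshold).** *Let $G$ be perfect, and let the channels be independent and monotone. For any caps $[\phi_i]$, the following are equivalent:*

1. *Some local $\phi$-limited algorithm gains.*
2. *Some $\phi$-limited EXP-A-CSMA algorithm gains.*
3. *$\Theta(K)>1$ for some clique $K$.*

Thus memory, queue information and shared randomness do not lower the threshold. The next theorem shows that the criterion characterizes perfect graphs.

**Theorem 4.2 (Necessity of perfection).** *If $G$ is not perfect, there are caps and independent two-state channels such that $\Theta(K)<1$ for every clique $K$, and yet a $\phi$-limited A-CSMA algorithm gains.*

**Corollary 4.1.** *On a perfect graph with $\omega\ge2$ and i.i.d. nonconstant monotone channels, $\phi_c$ is the unique positive root of*

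$$(\omega-1)\phi\tau+\phi\int_0^\infty e^{-\omega\phi t}L'(t)\,dt=1. \tag{7}$$

### A. Proof of Theorem 4.1 and Corollary 4.1

We need two lemmas, both valid on any graph.

**Lemma 4.1.** *For independent channels, if a local $\phi$-limited algorithm is rate-stable for $\lambda$, then $\sum_{i\in K}\lambda_i/\mu_i\le\max\{1,\Theta(K)\}$ for every clique $K$.*

**Lemma 4.2.** *For independent monotone channels, if $\Theta(K)>1$, then some $\phi$-limited EXP-A-CSMA algorithm has $\sum_{i\in K}s_i/\mu_i>1$.*

On a perfect graph, $\Lambda_U$ is described by the clique inequalities. So Lemma 4.1 shows that statement 1 implies 3. Lemma 4.2 shows that 3 implies 2. Finally, 2 implies 1 because A-CSMA is local.

For the corollary, a clique of size $k$ has

$$\Theta=(k-1)\phi\tau+\int_0^\infty e^{-kx}L'(x/\phi)\,dx .$$

The integral lies in $[0,\phi\tau]$, so $\Theta$ is nondecreasing in $k$. The integral is also continuous and nondecreasing in $\phi$. Hence, for $k=\omega$, the value $\Theta$ increases strictly from 0 to $\infty$, and it crosses 1 at the root of (7). ∎

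### B. Proof of Lemma 4.1

Let $\mathcal B$ be the set of schedules in which all of $K$ is silent, and let $I(t)$ be the time spent in $\mathcal B$ up to time $t$. Since $K$ is a clique, Lemma 3.1 applies with this $\mathcal B$ to every $i\in K$.

The marked rings of link $i$ have compensator $\phi_iI(t)$, and no two links ring together. By the multivariate time-change theorem [12], on the time scale $I$ they are independent Poisson processes of rates $\phi_i$. If $I$ stays bounded, we extend them with independent points. The merged process has i.i.d. gaps $X_j$ distributed as $X$. Its labels $a_j$ are i.i.d., independent of the gaps, with $\Pr[a_j=i]=\phi_i/\Phi$.

Suppose $a_{j-1}=a_j=i$. Between these two rings no other link of $K$ transmits, since it would need a marked ring to start. So $i$ is silent exactly when all of $K$ is, and its silent interval ending at ring $j$ has length $X_j$. The term of Lemma 3.1 that belongs to ring $j$ is therefore at most

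$$Y_j=\begin{cases}L_{a_j}(X_j)&\text{if }j\ge2\text{ and }a_j=a_{j-1},\\ \tau_{a_j}&\text{otherwise.}\end{cases}$$

The sequence $(Y_j)_{j\ge2}$ is bounded, stationary and 1-dependent, and $\Phi\,\mathbb EY_2=\Theta(K)$. Let $Z(x)$ be the sum of the $Y_j$ with $X_1+\dots+X_j\le x$. By the strong law,

$$t^{-1}\sup_{x\le t}|Z(x)-\Theta(K)x|\to0\quad\text{almost surely.}$$

This quantity is bounded in $L^2$ for $t\ge1$, so it also converges in mean. Since $I(t)\le t$, we obtain $\mathbb EZ(I(t))=\Theta(K)\,\mathbb EI(t)+o(t)$. Summing Lemma 3.1 over $K$ gives

$$\sum_{i\in K}\frac{\mathbb E\widehat D_i(t)}{\mu_i}\le t-\mathbb EI(t)+\Theta(K)\,\mathbb EI(t)+o(t).$$

Now apply (2). ∎

### C. Proof of Lemma 4.2

For $i\in K$, take $f_i(h)=\phi_i$ and $g_i(h)=\phi_ie^{-rh}$ with $r$ large. Keep the other links silent for now. The idle periods of $K$ are i.i.d. copies of $X$. The successive transmitters are i.i.d., equal to $i$ with probability $\phi_i/\Phi$. These two sequences are independent of each other and of the channels.

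Let $I_0>0$ be the stationary probability that $K$ is idle. Link $i$ starts, and stops, at long-run rate $\phi_iI_0$. Let $u_i^+$ and $u_i^-$ be the long-run averages of $u_i(c_i)$ at its starts and stops. By (3),

$$\sum_{i\in K}\frac{s_i}{\mu_i}=1-I_0+I_0\sum_{i\in K}\phi_i(u_i^+-u_i^-). \tag{8}$$

It suffices to show that the last sum tends to $\Theta(K)$ as $r\to\infty$.

Consider a transmission of link $j$, started from any channel state. Let $\eta=g_j(h_1)$ be its largest stopping rate. The duration stochastically dominates an exponential variable of rate $\eta$, so it tends to infinity in probability. Given the starting state, the duration is independent of the other channels. Their law at the end of the transmission therefore tends to the stationary law.

By irreducibility, the transmission ends within any unit interval with conditional probability at least a constant times $\eta$. Its mean duration is thus $O(1/\eta)$. The probability that it ends in a state other than $h_1$ is at most $O(1/\eta)\max_{h>h_1}g_j(h)$, which tends to 0. Both limits are uniform over the finitely many starting states.

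By monotonicity,

$$u_i(h_1)=-\tau_i,\qquad \mathbb E_{h_1}u_i(c_i(t))=L_i(t)-\tau_i .$$

Hence $u_i^-\to-\tau_i$. A fraction $\phi_i/\Phi$ of the starts of $i$ follow its own transmission, after an idle time distributed as $X$. At its other starts, $c_i$ is asymptotically stationary, so the mean of $u_i$ tends to zero. Thus

$$u_i^+\to\frac{\phi_i}{\Phi}\big(\mathbb EL_i(X)-\tau_i\big).$$

The sum in (8) therefore tends to $\Theta(K)$, and we can fix $r$ so that (8) exceeds 1.

Finally, give each $j\notin K$ the rates $f_j(h)=\phi_je^{-r'h}$ and $g_j(h)=\phi_j$. The resulting algorithm is a $\phi$-limited EXP-A-CSMA. By continuity, the strict inequality persists for large $r'$. ∎

### D. Proof of Theorem 4.2

By Lovász's theorem [9], an imperfect graph has an induced subgraph $H$ with $|H|>\alpha(H)\omega(H)$. Let $J$ be a maximum independent set of $H$, and choose $b$ with $\alpha(H)/|H|<b<1/\omega(H)$. For $\varepsilon\in(0,1)$, put

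$$y=(1-\varepsilon)\mathbf 1_J+\varepsilon b\,\mathbf 1_H .$$

Every clique $K$ of $G$ has $\sum_Ky_i<1$, whereas $\sum_Hy_i=\alpha(H)+\varepsilon(b|H|-\alpha(H))$. Fix $\varepsilon$ so small that

$$\sum_{i\in H}y_i-|H|\varepsilon^2>\alpha(H).$$

For small $\eta>0$, choose the caps and the products $v_i=\phi_i\tau_i$ as follows:

$$(\phi_i,v_i)=\begin{cases}(1,\ y_i/(1-y_i))&i\in J,\\ (\eta,\ y_i)&i\in H\setminus J,\\ (\eta,\ \eta)&i\notin H.\end{cases}$$

Take any two-state channels with these fade lengths, and any clique $K$. A link outside $J$ contributes at most $v_i$ to (6). At most one link $i$ of $K$ lies in $J$, and it has $1-\phi_i/\Phi\le n\eta$. By (1), $\gamma_i\le1/\tau_i$, so for this link

$$\phi_i\,\mathbb EL_i(X)=\frac{v_i\gamma_i}{\gamma_i+\Phi}\le\frac{v_i}{1+v_i}=y_i .$$

Therefore $\Theta(K)\le\sum_Ky_i+O(\eta)$, uniformly over these channels. Fix $\eta$ so that the bound is below 1 for all $K$.

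On the other hand, $v/(1+v)\ge v-v^2$ gives

$$\sum_{i\in H}\frac{v_i}{1+v_i}\ge\sum_{i\in H}y_i-|H|\varepsilon^2>\alpha(H).$$

Theorem 3.2 now supplies channels and an A-CSMA algorithm with $\sum_Hs_i/\mu_i>\alpha(H)$. Every point of $P(G)$ has sum at most $\alpha(H)$ on $H$, so this algorithm gains. ∎

## V. Total Throughput on Random Graphs

The channels in Theorem 3.2 depend on the graph. Here we fix the channel and let the degree grow. The onset of gain then depends on the mean-to-peak ratio through an exponent.

Let $G=G(n,d/n)$ be the Erdős–Rényi graph, and put $N=n\ln d/d$. "With high probability" (w.h.p.) refers to $n\to\infty$ with $d$ fixed. Frieze [10] proved that, for each $\varepsilon>0$ and all large $d$, w.h.p. $|\alpha(G)/N-2|\le\varepsilon$.

Let $\Sigma_A$ be the supremum of $\sum_i\lambda_i$ over rates stabilized by $\phi$-limited A-CSMA. Let $\Sigma_*$ be the same supremum over all $\phi$-limited algorithms, local or not. For U-CSMA with i.i.d. channels, the supremum is $\mu\alpha(G)$.

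**Theorem 5.1.** *Fix i.i.d. channels with largest state 1 and mean $\mu$. Fix $\theta\in(0,1)$ and $\eta>0$, and let every cap be $\phi=d^{-\theta}$. For all large $d$, w.h.p.*

$$\max\{\mu\alpha(G),(1-\theta-\eta)N\}\le\Sigma_A\le\Sigma_*\le\max\{\mu\alpha(G),(1-\theta+\eta)N\}.$$

If $\theta>1-2\mu$, it follows that w.h.p. $\Sigma_*=\mu\alpha(G)$ exactly, for large $d$. If $\theta<1-2\mu$, A-CSMA improves the total throughput by the factor $(1-\theta)/(2\mu)+o(1)$, which is asymptotically optimal.

EXP-A-CSMA with exponents $r_i\ge0$ misses this improvement. It has $g_i\le f_i\le\phi$, so (3) gives $s_i\le\mu(1+\phi\tau^*)\mathbb E\sigma_i$. Its total throughput is thus at most $(1+\tau^*d^{-\theta})\mu\alpha(G)$.

In the proofs we may assume $\eta<\min\{\theta,1-\theta\}$.

### A. Proof of the Upper Bound

The following lemma, proved in the Appendix, says that a large schedule leaves few links free.

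**Lemma 5.1.** *Fix $0<\beta'<\beta<1$. For all large $d$, w.h.p. every independent set $\sigma$ with $|\sigma|\ge\beta N$ satisfies*

$$|F(\sigma)|\le8d^{1-\beta'}\big(\alpha(G)-|\sigma|\big).$$

Apply it with $\beta'=1-\theta+\eta/4$ and $\beta=1-\theta+\eta/2$. Put $b_0=\lceil\beta N\rceil$ and $b_1=b_0+\eta N/4$, so that $b_1\le N$ for large $n$. Let $\zeta$ equal 0 on $[0,b_0]$, equal 1 on $[b_1,\infty)$, and be linear in between. Consider the bounded process

$$U=\zeta(|\sigma|)\sum_i\sigma_i\big(u(c_i)-\min u\big).$$

It changes in three ways:

- A stop cannot increase $U$.
- A start increases $U$ by at most $\tau^*(1+b_1/(b_1-b_0))\le C:=\tau^*(1+4/\eta)$. It leaves $U$ unchanged if $|\sigma|<b_0$ beforehand.
- The channels contribute the drift $\zeta(|\sigma|)\,(|\sigma|-\sum_i\sigma_ic_i/\mu)$.

Starts occur at rate at most $\phi|F(\sigma)|$. By Lemma 5.1, their contribution to the drift is at most $\delta(\alpha(G)-|\sigma|)$, where $\delta=8Cd^{-\eta/4}$. Add $\mu\,\mathbb E[U(t)-U(0)]=O(1)$ to the expected service and use $c_i\le1$. This gives

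$$\sum_i\mathbb E\widehat D_i(t)\le\mathbb E\int_0^t\Big[(1-\zeta)|\sigma|+\zeta\mu|\sigma|+\mu\delta\big(\alpha(G)-|\sigma|\big)\Big]ds+O(1).$$

Take $d$ large, so that $\delta$ is small and w.h.p. $\alpha(G)\le3N$. If $|\sigma|\ge b_1$, then $\zeta=1$ and the integrand is at most $\mu\alpha(G)$. Otherwise it is at most $b_1+3\delta N\le(1-\theta+\eta)N$. Now apply (2). ∎

### B. Proof of the Lower Bound

U-CSMA gives $\Sigma_A\ge\mu\alpha(G)$. For the other term, choose $\varepsilon\in(0,1/2)$ so that $\kappa=(1+\varepsilon)^2/(1-\varepsilon)^3$ satisfies

$$\kappa(1-\theta-\eta)\le1-\theta-\eta/2 .$$

Silence the links of degree above $\Delta=(1+\varepsilon)d$, and let $H$ be the graph on the remaining links. Let $p$ be the stationary probability of channel state 1, and let $q$ be the rate of leaving it. On $H$, use

$$f(1)=\phi,\quad g(1)=1,\qquad f(h)=0,\quad g(h)=\max\{1,q/\varepsilon\}\quad\text{for }h<1.$$

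In stationarity, put $x_i=\Pr[\sigma_i=1]$ and $y_i=\Pr[\sigma_i=1,c_i=1]$. Balance the flows through $\{\sigma_i=1\}$, $\{\sigma_i=1,c_i<1\}$ and $\{\sigma_i=1,c_i=1\}$. This gives, respectively,

$$x_i\le\phi,\qquad x_i\le(1+\varepsilon)y_i,\qquad(1+q)y_i\ge\phi\Pr[c_i=1,\ i\text{ free}]. \tag{9}$$

We bound the last probability by running the stationary process for a fixed time. Choose $T$ with $e^{-T}\le\varepsilon/2$ and $\Pr_h[c_i(T)=1]\ge p/2$ for all $h$. Take $d$ so large that $\phi(1+T)\le\varepsilon/2$. Then choose $\ell$ with $(\Delta\phi T)^\ell/\ell!\le d^{-2}$.

Let $W$ be the set of links whose radius-$\ell$ ball in $H$ induces a tree. The empirical degree distribution of $G$ is asymptotically Poisson with mean $d$, and w.h.p. only $o(n)$ such balls contain a cycle. So for large $d$, w.h.p. $|W|\ge(1-\varepsilon)n$.

Fix $i\in W$. Drive each link $j$ by its channel, its clock, and a process of stop signals with intensity $g(c_j(t))$. Let $B$ be the event that $\sigma_i(0)=0$ and clock $i$ does not ring in $[0,T]$. Then $\Pr[B]\ge1-\varepsilon$. Let $\sigma'$ be the process on the ball with $i$ deleted, with the same initial states and driving randomness.

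On $B$, a link can first disagree between $\sigma$ and $\sigma'$ only at a ring of its own clock. It must then have a disagreeing neighbor or lie at distance $\ell$ from $i$. So a disagreement next to $i$ by time $T$ requires a path of $\ell$ distinct links, ending next to $i$, whose clocks ring in order. Given $B$, this has probability at most $(\Delta\phi T)^\ell/\ell!\le d^{-2}$.

The neighbors of $i$ lie in different components of the ball with $i$ deleted. Hence, given $B$ and the initial state, the variables $c_i(T)$ and $\sigma'_j(T)$ for $j\sim i$ are independent. The conditional probability $p_j$ that $\sigma'_j(T)=1$ is at most $e^{-T}+\phi T\le\varepsilon$. Therefore

$$\prod_{j\sim i}(1-p_j)\ge\exp\Big(-\frac1{1-\varepsilon}\sum_{j\sim i}p_j\Big).$$

The coupling and stationarity give $\mathbb E[p_j\mid B]\le x_j/(1-\varepsilon)+d^{-2}$. Apply Jensen's inequality given $B$, and then return from $\sigma'$ to $\sigma$. For large $d$, this yields

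$$\Pr[c_i=1,\ i\text{ free}]\ge\frac p5\exp\Big(-\frac1{(1-\varepsilon)^2}\sum_{j\sim i}x_j\Big)-d^{-2}. \tag{10}$$

Let $\bar y=n^{-1}\sum_iy_i$. By (9), the average of $\sum_{j\sim i}x_j$ over $i\in W$ is at most $(1+\varepsilon)^2d\bar y/(1-\varepsilon)$. Sum (9) and (10) over $W$ and apply Jensen's inequality again:

$$(1+q)\bar y\ge d^{-\theta}\Big(\frac p{10}e^{-\kappa d\bar y}-d^{-2}\Big).$$

Suppose $\bar y\le(1-\theta-\eta)\ln d/d$. Then the right side is at least a constant times $d^{-1+\eta/2}$, while the left side is $O(\ln d/d)$. This is impossible for large $d$. Hence $\sum_is_i\ge n\bar y>(1-\theta-\eta)N$. ∎

## VI. Numerical Example

The first experiment in [1] has five mutually interfering links. Each channel flips between $0.5$ and $1$ at a rate that we call $\gamma_0$. With independent channels, $\mu=3/4$, $\gamma=2\gamma_0$ and $\tau=1/(6\gamma_0)$. Writing $z=\phi/\gamma$, equation (7) becomes $20z^2-10z-3=0$. Hence

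$$\phi_c=\frac{5+\sqrt{85}}{10}\,\gamma_0\approx1.42\,\gamma_0 .$$

This is about $0.284$ times the channel varying speed $5\gamma_0$ defined in [1].

The sum capacity is $63/64$, so U-CSMA achieves the fraction $16/21\approx76.2\%$. This agrees with the 76% reported there. By Theorem 4.1, the fraction is the exact optimum over all local algorithms for every cap up to $\phi_c$, and EXP-A-CSMA exceeds it for every larger cap. For this channel, the same critical rate holds on every perfect graph with clique number five, whatever its size.

## VII. Conclusion

With memoryless backoff clocks, channel information enlarges the rate region of CSMA only above a positive backoff rate. For local algorithms and i.i.d. channels, the fractional chromatic number governs the smallest possible threshold. For independent monotone channels on perfect graphs, the threshold has an exact formula, and the exponential rule of [1] attains it.

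We have not determined the threshold for a given channel on a general imperfect graph, or the full rate region above the threshold. On random graphs our result concerns total throughput, and it remains open whether other parts of the rate region grow at smaller caps.

## Appendix

***Proof of Lemma 5.1.*** We use two standard first-moment estimates. Put

$$a=\lceil nd^{-\beta'}\rceil,\qquad b=\lceil\beta N\rceil,\qquad k=\lceil3da/n\rceil .$$

First, count pairs of disjoint sets of sizes $a$ and $b$ with no edge between them. The logarithm of their expected number is at most

$$b\ln\frac{en}b+a\ln\frac{en}a-\frac{abd}n\le O\Big(\frac{n\ln^2d}d\Big)+a\big(1-(\beta-\beta')\ln d\big).$$

For large $d$ this is at most $-a$. So w.h.p. $|F(\sigma)|<a$ whenever $|\sigma|\ge b$.

Second, let $1\le s\le a$. For large $d$, the expected number of $s$-sets spanning at least $ks$ edges is at most

$$\Big[\frac{en}s\Big(\frac{esd}{2kn}\Big)^k\Big]^s\le\Big[\frac{en}s\Big(\frac s{2a}\Big)^k\Big]^s\le\Big(\frac s{2a}\Big)^s .$$

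The last step uses $n/a\le d$ and $k\ge3d^{1-\beta'}$. The sum over $s\le a$ is at most $2/a$, which tends to 0. So w.h.p. every nonempty set of at most $a$ vertices induces average degree below $2k$.

On these two events, if $|\sigma|\ge b$, Turán's bound gives an independent subset of $F(\sigma)$ of size at least $|F(\sigma)|/(2k+1)$. Its union with $\sigma$ is independent. Hence

$$|F(\sigma)|\le(2k+1)\big(\alpha(G)-|\sigma|\big),$$

and $2k+1\le8d^{1-\beta'}$ for large $d$ and $n$. ∎
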